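# The Minimax Regret of Cost-Aware Spectrum Access with Noisy Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a cognitive radio can learn to sense and access $K$ channels with a noisy sensor. The channel states are independent and Bernoulli, with unknown idle probabilities in $[\eta,1-\eta]$. In each of $T$ frames, the user samples channels adaptively and then either quits, or transmits over one channel and learns its state. The sensor and the costs are known. A sample has strength $h\in(0,1]$, measured in total variation, and costs $ch^2$. The case $h=1$ is perfect sensing.

For a class of sensors that includes the binary symmetric and Gaussian ones, a sufficiently small fixed $\eta$, and all $T\ge \max\{K,3\}$, we show that the minimax regret is

$$\min\big\{\sqrt{KT},\ KT^{1/3}+K\sqrt{hT}\big\}$$

up to a factor $O(\log T)$. Weak samples therefore make the regret smaller. When $K\le T^{1/3}\le 1/h$, it is of order $KT^{1/3}$, with no gap or margin condition. For $T\ge K^3$, the upper bound $O(K(T^{1/3}+\sqrt{hT})\log T)$ holds for every finite set of transmission decisions with bounded rewards, provided that a decision reveals the states on which its reward depends. The algorithm uses the optimal offline policy as a subroutine, and we make no claim about its running time.

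## I. Introduction

A cognitive radio pays for every look at the spectrum, and it rarely knows in advance which channels deserve one. Gan, Zhou, Yang and Shen [1] modeled this problem with Bernoulli channels that a user may sense, access blindly, or give up. They found the optimal offline policy. They also proved logarithmic regret on a fixed instance, with constants that depend on the distances between the channel statistics and the decision thresholds.

Although [1] is motivated by uncertainty in sensing, one probe in its model reveals the state of a channel exactly. At low signal-to-noise ratio, a user instead collects many weak samples, and must decide after each one whether to continue, switch channels, or stop. We ask what it costs such a user not to know the channel statistics.

The answer is that it can cost much less than under perfect sensing. The following calculation is only a guide, but it explains the exponent. Suppose that a channel lies a distance $\delta$ above the threshold at which it becomes worth sensing.

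- With perfect sensing, the channel is worth order $\delta$ per frame, and each probe gives one observation. Detecting the channel takes $\delta^{-2}$ frames, which leads to regret $\sqrt T$.
- With weak samples, the best test of the channel is usually abandoned almost at once, and runs to completion with probability of order $\delta$. The channel is worth only $\delta^2$ per frame, and it yields $\delta$ observations per frame. Detection takes $\delta^{-3}$ frames, which leads to regret $T^{1/3}$.

We prove that this rate survives the interaction among the channels.

### A. Main Contributions

The setting is stated in Assumptions 1 and 2 below. In particular, the sensor and the costs are known, and the idle probabilities are bounded away from 0 and 1.

First, we show that noisy sensing smooths the optimal offline value in each coordinate, down to the scale $h$. This holds for any transmission decision and requires no description of the optimal policy.

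Second, we give an online algorithm with regret $O(K(T^{1/3}+\sqrt{hT})\log T)$ for $T\ge K^3$. The algorithm is optimistic about a channel until it has enough information, and then freezes a nearly unbiased estimate. Freezing lets the errors of different channels cancel, which gives the linear dependence on $K$.

Third, for the single-channel transmissions of [1], a regular sensor and small $\eta$, we prove a lower bound that matches our upper bounds up to a factor $O(\log T)$, simultaneously in $K$, $T$ and $h$.

### B. Relation to the State of the Art

The closest work is [1], which builds on the probing model of [2]. Related learning problems include cost-aware cascading bandits [3], cascading bandits [4], Pandora's box [5], [6], and monotone stochastic optimization [7], [8]. The worst-case bounds in [4]–[8] all grow as $\sqrt T$, and in those models an inspection reveals a value exactly. At $h=1$ our rate is the familiar $\sqrt{KT}$, which we do not claim as new. Imperfect sensing is combined with learning in [9], and cascading bandits with noisy observations are studied in [10]. We know of no earlier minimax result for a learner that chooses how long to test each channel.

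With known statistics, noisy search over channels is studied in [11], [12], and costly learning about two alternatives in [13]. Empirical Bayes theory has considered learning a prior across repeated sequential tests [14].

Several ideas that we use come from elsewhere. Curvature is known to give fast rates in online learning [15], and margin conditions on covariates do so in bandits [16]. Here the curvature is produced by the sensing actions, as in the smooth-fit principle [17]. Probes also give regret below $\sqrt T$ in [18], against a benchmark that does not probe. Our benchmark has the same sensor as the learner. The use of coordinatewise bounds to control a separately convex function recalls [19]. Optimism and the value-difference argument of Lemma 5 are standard [7], [20], and our lower bound follows Assouad's method [21].

### C. Paper Outline

Section II describes the model. Section III studies the optimal offline policy. Section IV gives the algorithm and the regret bounds, and Section V concludes. The longer proofs are in the Appendix.

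## II. System Model

There are $K$ channels and $T$ frames. The state of channel $j$ is constant within a frame, with $X_j=1$ for idle and $X_j=0$ for busy.

A frame begins with a sensing phase consisting of any number of slots. In each slot the user picks a channel $j$, possibly one that it has already sensed, and receives a sample with density $f_{X_j}$. Samples are conditionally independent given the states.

The user then takes a transmission decision $\beta$ from a finite set. The decision uses a set $S_\beta\subseteq[K]$ of channels. It earns a reward $u_\beta(X)\in[-1,1]$ that depends only on their states, and it reveals those states. In the **single-channel model**, the user either quits and earns $0$, or transmits over one channel $j$ and earns $X_j-p$, where $0<p<1$.

**Assumptions 1.**

1. The states are independent across channels and frames, and $\mathbb P[X_j=1]=\theta_j$. The vector $\theta$ is unknown and lies in $\Theta=[\eta,1-\eta]^K$, for a known $\eta\in(0,1/2)$.
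2. The densities $f_0,f_1$ are known, and $h:=\frac12\int|f_1-f_0|>0$. Each slot costs $ch^2$, for a known $c>0$.
3. The functions $u_\beta$ are known.

For the results specific to the single-channel model, we also require a regular sensor.

**Assumption 2.** For a constant $A$, $\ \int (f_1-f_0)^2/(f_1+f_0)\le Ah^2$.

It takes order $h^{-2}$ samples from such a sensor to determine a state with constant confidence. The price $ch^2$ therefore keeps the cost of a complete test of order $c$. A binary sensor with error probability $(1-h)/2$ satisfies Assumption 2 with $A=2$. Gaussian sensors with a mean shift satisfy it with an absolute constant. At $h=1$, the single-channel model is that of [1] with known mean costs and reward.

A *policy* $\pi$ is a possibly randomized rule for one frame. We consider policies whose expected number of slots is finite for every state vector, since any other policy has infinite cost on $\Theta$. For a prior $q$ on $\{0,1\}^K$, let $J^\pi(q)$ be the expected reward minus sensing cost. It is linear in $q$. Put

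$$V(q)=\sup_\pi J^\pi(q),\qquad G^\pi(q)=V(q)-J^\pi(q).$$

A vector $x\in[0,1]^K$ used as a prior stands for the product distribution $P_x$.

An *online strategy* selects the policy $\pi_t$ of frame $t$ from past observations. Its regret is

$$R(T)=\mathbb E\sum_{t=1}^T G^{\pi_t}(\theta).$$

Throughout, $C$ denotes a constant that may change between lines. It depends only on $c$ and $\eta$, and on $A$ and $p$ where these are in force. It does not depend on $K$, $T$, $h$ or the decision set.

## III. Optimal Offline Policy

Let $q^j$ be the random posterior after one sample of channel $j$. The value satisfies the Bellman equation

$$V(q)=\max\Big\{\max_\beta \mathbb E_q[u_\beta],\ \max_j\mathbb E[V(q^j)]-ch^2\Big\}.\tag{1}$$

We call a policy *optimal for $q$* if it selects a maximizer in (1) at every history.

**Lemma 1.** *If $q$ has full support, a policy optimal for $q$ attains $V(q)$, and its net reward has $L^2$ norm at most $4$ under $q$. On product priors, $V$ is convex and $2$-Lipschitz in each coordinate.*

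*Proof.* Under such a policy, the current value minus the accumulated cost is a martingale. Since $|V|\le1$, the expected remaining sensing cost is at most $2$ at every history. Hence the policy stops and attains $V(q)$. Its total sensing cost $Z$ satisfies $\mathbb EZ^2\le 4\,\mathbb EZ\le8$, which gives the norm bound.

As a function of $x_j$, $V$ is a supremum of affine functions, so it is convex. At $x_j\in\{0,1\}$, nothing is lost by never sensing channel $j$, and the value of a policy that never senses $j$ is $2$-Lipschitz in $x_j$. So the slope of $V$ is at least $-2$ at $0$ and at most $2$ at $1$. ∎

The option to take one more sample limits how sharply $V$ can bend. Write $\Delta_sg(x)=g(x+s)+g(x-s)-2g(x)$.

**Lemma 2.** *Let $g$ be $V$ as a function of one coordinate, with the others fixed. If $x\pm s\in[\eta/4,1-\eta/4]$, then $\Delta_sg(x)\le C(s^2+hs)$.*

*Proof.* Let $\xi$ be the change in the posterior after one sample. Bayes' rule gives

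$$\mathbb E\xi^+=\mathbb E\xi^-=hx(1-x).\tag{2}$$

Subtract a supporting line at $x$ from $g(x+\cdot)$ to obtain a convex function $\phi\ge0$ with $\phi(0)=0$. By (1) and Jensen's inequality,

$$ch^2\ge\mathbb E\phi(\xi)=\mathbb E\phi(\xi^+)+\mathbb E\phi(-\xi^-)\ge\Delta_{hx(1-x)}\,g(x).$$

Therefore $\Delta_dg\le ch^2$ on $[\eta/4,1-\eta/4]$ for all $d\le d_0:=h\eta/8$.

If $s\le d_0$, convexity gives $\Delta_sg(x)\le(s/d_0)ch^2$. If $s>d_0$, put $k=\lceil s/d_0\rceil$ and $d=s/k$. Then

$$\Delta_sg(x)=\sum_{|i|<k}(k-|i|)\,\Delta_dg(x+id)\le k^2ch^2\le Cs^2.\qquad∎$$

Lemma 2 concerns one coordinate at a time. It extends to random perturbations in which the coordinates move one at a time.

**Lemma 3.** *Let $\theta\in\Theta$. Let $(Z_k)$ be a martingale in $[-\eta/2,\eta/2]^K$ that starts at $0$, and in which each step changes a single, predictably chosen coordinate. Suppose that each coordinate of its limit $Z$ has second moment at most $s^2$, where $0<s\le\eta/4$. Then*

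$$0\le\mathbb E[V(\theta+Z)]-V(\theta)\le CK(s^2+hs).$$

The next lemma transfers near-optimality from an estimate $\vartheta$ to the true parameter. Its error term does not involve the policy, so the policy may depend on $\vartheta$ in any way.

**Lemma 4.** *There is $\epsilon_0=\epsilon_0(\eta)\in(0,\eta/4]$ such that, if $\theta\in\Theta$ and $\|\vartheta-\theta\|_1\le\epsilon_0$, then $P_\vartheta\le2P_\theta$, and every policy satisfies*

$$G^\pi(\theta)\le2G^\pi(\vartheta)+\Xi(\vartheta),$$

*where*

$$\Xi(\vartheta)=V(\theta)-2V(\vartheta)+V(2\vartheta-\theta)+C\|\vartheta-\theta\|_2^2.$$

Lemmas 3 and 4 are proved in Appendices A and B.

## IV. Online Optimization with Learning

Our algorithm has no dedicated exploration frames. It estimates $\theta$ from the tests that it runs in order to earn reward. These tests stop adaptively, so an ordinary average of the samples would be biased. We first construct an estimating equation that is exact under any stopping rule.

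An *observation* of channel $j$ is either a sample or the feedback from a transmission. We treat feedback as a sample from a perfect sensor, delivered one channel at a time.

Within a frame, let $y$ be the posterior of $X_j$ computed from the reference prior $1/2$. Let $y'$ be its value after the next observation of $j$, and let $v$ be the conditional variance of $y'$ under the reference prior. The user can compute all three. For a sample and for feedback, respectively,

$$v=y^2(1-y)^2\int\frac{(f_1-f_0)^2}{yf_1+(1-y)f_0}\qquad\text{and}\qquad v=y(1-y),\tag{3}$$

with $v=0$ if $y\in\{0,1\}$.

Put $m_\varphi(y)=\varphi y+(1-\varphi)(1-y)$. Under a prior $\varphi$, the posterior is $\varphi y/m_\varphi(y)$. The density of the next observation, relative to its law under the reference prior, is

$$\frac{m_\varphi(y')}{m_\varphi(y)}=1+\frac{(2\varphi-1)(y'-y)}{m_\varphi(y)}.\tag{4}$$

Define $b=2v-(2y-1)(y'-y)$, and abbreviate $m=m_{\theta_j}(y)\in[\eta,1]$. Since $2m-1=(2\theta_j-1)(2y-1)$, equation (4) gives the conditional moments

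$$\mathbb E[y'-y]=(2\theta_j-1)\frac vm,\qquad \mathbb E[b]=\frac vm,\qquad \mathbb E[(y'-y)^2]\le\frac vm.\tag{5}$$

Thus $(y'-y)-(2\theta_j-1)b$ is a martingale difference under every strategy.

**Algorithm 1: Optimism with freezing.** The inputs are $L=\log T$, a constant $a\ge1$, and a level $N\in[L,\infty]$. Initially $Q_j=B_j=0$ for all $j$, and no channel is frozen. In each frame:

1. Put $\hat\theta_j=\frac12(1+Q_j/B_j)$ if $B_j>0$, and form an interval for each channel:
   - $\hat\theta_j\pm1/N$ if $j$ is frozen;
   - $\hat\theta_j\pm\sqrt{aL/B_j}$ if $j$ is not frozen and $B_j\ge aL$;
   - $[0,1]$ otherwise.
2. Clip the endpoints to $[\eta/2,1-\eta/2]$. Let $\tilde\theta_t$ maximize $V$ over the product of the intervals.
3. Run a policy $\pi_t$ that is optimal for $\tilde\theta_t$.
4. After each observation of an unfrozen channel $j$, add $y'-y$ to $Q_j$ and $b$ to $B_j$. Freeze $j$ as soon as $B_j\ge N$.

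A frozen channel may still be sensed and used. Only its estimate stops changing.

**Theorem 1.** *Under Assumptions 1, there is a constant $a=a(\eta)$ such that the following hold for all $T\ge3$ and $\theta\in\Theta$.*

1. *For any decision set, if $T\ge K^3$ and $N=aL(T^{2/3}+hT)$, then Algorithm 1 satisfies*
$$R(T)\le CK\big(T^{1/3}+\sqrt{hT}\big)\log T.$$
2. *In the single-channel model under Assumption 2, if $T\ge K$ and $N=\infty$, then it satisfies $R(T)\le C\sqrt{KT}\log T$.*

The proof is in Appendix C. It treats the frozen estimates as the parameter $\vartheta$ of a surrogate problem. The algorithm is optimistic for that problem, and loses about $K\sqrt{NL}$ before the estimates freeze. Since $\vartheta-\theta$ is a martingale of the kind in Lemma 3, the transfer back to $\theta$ costs only $K(1/N+h/\sqrt N)$ per frame.

For the lower bound, define

$$\rho=\min\big\{\sqrt{KT},\ KT^{1/3}+K\sqrt{hT}\big\},$$

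$$\kappa=\frac12\max\Big\{\frac Ac,\frac1p\Big\},\qquad \eta_0=\frac12\min\Big\{\frac1{1+8\kappa},\,1-p\Big\}.$$

**Theorem 2.** *Consider the single-channel model under Assumptions 1 and 2, with $\eta\le\eta_0$. For every sensor, every $T\ge K$ and every online strategy, some $\theta\in\Theta$ has $R(T)\ge\rho/C$.*

The proof is in Appendix D. The condition on $\eta$ ensures that $\Theta$ contains channels on both sides of the quitting threshold.

If $T<K^3$, then $\rho=\sqrt{KT}$. Otherwise both parts of Theorem 1 apply, and we take the better one. This gives our main result.

**Corollary 1.** *Under the hypotheses of Theorem 2, with $T\ge3$,*

$$\frac\rho C\ \le\ \inf_{\text{strategies}}\ \sup_{\theta\in\Theta}R(T)\ \le\ C\rho\log T.$$

Up to the logarithmic factor, there are three regimes.

| Regime | Minimax regret |
|---|---|
| $K\ge\min\{T^{1/3},1/h\}$ | $\sqrt{KT}$ |
| $K\le T^{1/3}\le1/h$ | $KT^{1/3}$ |
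| $K\le1/h\le T^{1/3}$ | $K\sqrt{hT}$ |

**Remark.** For a fixed sensor and fixed $K$, the order is still $\sqrt T$ as $T\to\infty$. The cube-root regime lasts until $T\approx h^{-3}$. For a Gaussian sensor with slots of duration $\tau\le1$, $h$ is of order $\sqrt\tau$, and $ch^2$ is proportional to the sensing time up to a bounded factor. Slots of constant duration then give order $\sqrt{KT}$. Slots of duration $T^{-2/3}$ give order $KT^{1/3}$ for $K\le T^{1/3}$, at a comparable price per unit of time.

## V. Discussions and Conclusions

For regular sensors with known costs and idle probabilities bounded away from 0 and 1, we determined the minimax regret of cost-aware spectrum access up to a logarithmic factor. The $\sqrt T$ rate of perfect sensing comes from having to buy information in large pieces. When a test can be abandoned after a weak sample, a slightly wrong belief changes the policy only slightly, and the resulting policy still collects data at a useful rate.

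Three questions remain open. The first is whether the factor $\log T$ can be removed. The second is whether the same rates hold when the mean costs and reward must also be learned, as in [1]. The third is whether they can be attained in time polynomial in $K$.

## Appendix

### A. Proof of Lemma 3

By separate convexity, $V(\theta+Z_k)$ is a submartingale. This gives the first inequality.

For the second, let $\tilde V(x)=\mathbb E[V(x+s\zeta)]$, where the $\zeta_j$ are independent with the triangular density on $[-1,1]$. Average one coordinate at a time and apply Lemmas 1 and 2. On $[\eta/2,1-\eta/2]^K$ this gives

$$V\le\tilde V\le V+CK(s^2+hs).$$

Convolving a function $g$ with the triangular kernel of half-width $s$ gives a function with second derivative $\Delta_sg/s^2$. By Lemma 2, therefore, $\partial_j^2\tilde V\le C(1+h/s)$. So $\tilde V(x)-C(1+h/s)\|x-\theta\|_2^2$ is concave in each coordinate, and it is a supermartingale along $\theta+Z_k$. Hence

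$$\mathbb E[V(\theta+Z)]\le\mathbb E[\tilde V(\theta+Z)]\le\tilde V(\theta)+C(1+h/s)Ks^2,$$

and the claim follows. ∎

### B. Proof of Lemma 4

Put $e=\vartheta-\theta$, $\vartheta'=2\vartheta-\theta$ and $\xi_j=(X_j-\vartheta_j)/(\vartheta_j(1-\vartheta_j))$. Then

$$\frac{P_\theta}{P_\vartheta}=\prod_j(1-e_j\xi_j),\qquad\frac{P_{\vartheta'}}{P_\vartheta}=\prod_j(1+e_j\xi_j).$$

If $\epsilon_0$ is small, both ratios lie in $[1/2,3/2]$. So $P_\vartheta\le2P_\theta$, and $q:=2P_\vartheta-P_\theta$ is a probability distribution with $q\ge P_\vartheta/2$. By linearity,

$$J^\pi(\theta)=2J^\pi(\vartheta)-J^\pi(q)\ge2V(\vartheta)-2G^\pi(\vartheta)-V(q).$$

It remains to show that $V(q)\le V(\vartheta')+C\|e\|_2^2$. We have

$$\frac{P_{\vartheta'}-q}{P_\vartheta}=2\sum_{S\neq\emptyset,\ |S|\text{ even}}\ \prod_{j\in S}e_j\xi_j.$$

The terms are orthogonal under $P_\vartheta$. Put $\chi=\sum_je_j^2/(\vartheta_j(1-\vartheta_j))$, which is at most $1$ for small $\epsilon_0$. The squared $L^2(P_\vartheta)$ norm of the right side is then at most $4(\cosh\chi-1)\le4\chi^2$.

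Let $\pi_q$ be optimal for $q$. By Lemma 1, the Cauchy–Schwarz inequality and $q\ge P_\vartheta/2$,

$$V(q)-V(\vartheta')\le J^{\pi_q}(q)-J^{\pi_q}(\vartheta')\le4\Big\|\frac{q-P_{\vartheta'}}q\Big\|_{L^2(q)}\le8\sqrt2\,\chi.\qquad∎$$

### C. Proof of Theorem 1

Let $\Theta'=[\eta/2,1-\eta/2]^K$. For $\varphi\in\Theta'$, let $w_j(\pi,\varphi)$ be the expected sum of $v$ over the observations of channel $j$ in one frame, when $\pi$ is run under the parameter $\varphi$.

Under the reference prior for channel $j$, the remaining sum of $v$ has conditional mean at most $1/4$, because $y$ is a martingale in $[0,1]$. By (4), replacing that prior with $\varphi_j$ multiplies conditional probabilities by at most $2/\eta$. Hence

$$\mathbb E_\varphi\big[\text{remaining sum of }v\text{ on channel }j\mid\text{any history}\big]\le C.\tag{6}$$

In particular, $w_j\le C$.

**Lemma 5.** *If $\tilde\theta,\varphi\in\Theta'$ and $\pi$ is optimal for $\tilde\theta$, then*

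$$V(\tilde\theta)-J^\pi(\varphi)\le C\sum_j|\tilde\theta_j-\varphi_j|\,w_j(\pi,\varphi).$$

*Proof.* Let $\tilde x$ and $x$ be the posteriors under $\tilde\theta$ and $\varphi$. Consider the process that equals $V(\tilde x)$ minus the accumulated cost during sensing, and $\mathbb E_{\tilde x}[u_\beta]$ minus that cost while the feedback arrives. It starts at $V(\tilde\theta)$ and ends at the realized net reward. By (1), it is a martingale under $\tilde\theta$.

At an observation of channel $j$, the next value of the process is $g(\tilde x_j')$ for a $2$-Lipschitz function $g$. If $y\in\{0,1\}$, the observation has the same law under both parameters. Otherwise, its density under $\varphi$ relative to $\tilde\theta$ is $1+\lambda(\tilde x_j'-\tilde x_j)$, where

$$\lambda=\frac{x_j-\tilde x_j}{\tilde x_j(1-\tilde x_j)}=\frac{\varphi_j-\tilde\theta_j}{\tilde\theta_j(1-\tilde\theta_j)}\cdot\frac{m_{\tilde\theta_j}(y)}{m_{\varphi_j}(y)}.$$

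So the drift under $\varphi$ is $\lambda\operatorname{Cov}_{\tilde\theta}(g(\tilde x_j'),\tilde x_j')$. We have $|\lambda|\le C|\tilde\theta_j-\varphi_j|$. The covariance is at most $2\operatorname{Var}_{\tilde\theta}(\tilde x_j')\le Cv$ in absolute value, by (4) and because $\tilde x_j$ is a $C$-Lipschitz function of $y$. Summing the drifts proves the lemma. ∎

The rest of the proof has four steps. In Steps 1 and 2, the numbered constants depend only on $\eta$, and not on $a$.

*Step 1: Concentration.* Let $W_j$ be the sum of $v$ over the observations that have entered $Q_j$ and $B_j$. By (5),

$$M_j:=Q_j-(2\theta_j-1)B_j\qquad\text{and}\qquad B_j-\sum v/m$$

are martingales, indexed by the sequence of all observations. Their increments are bounded by $3$, and their predictable variations are at most $4W_j/\eta$. Also $\sum v/m\ge W_j$.

Freedman's inequality [22] states that a martingale with increments bounded by $d$ reaches $x$, while its predictable variation is at most $s^2$, with probability at most $\exp(-x^2/(2s^2+2dx))$. Apply it on the dyadic ranges of $W_j+L$ up to $T^5+L$. By (6) and Markov's inequality, $W_j$ exceeds $T^5$ with probability at most $CT^{-4}$. Since $K\le T$, with probability at least $1-CT^{-3}$ we have, for all $j$ and at all times,

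$$|M_j|\le C_1\sqrt{L(W_j+L)},\qquad B_j\ge W_j-C_1\sqrt{L(W_j+L)}.\tag{7}$$

Call this event $\mathcal E$.

As long as (7) holds, $W_j\le2B_j+C_2L$. Each $b$ is at most $2$, so $B_j\le N+2$, and hence $W_j\le C_3N$. Moreover, if $B_j\ge L$, then

$$|\hat\theta_j-\theta_j|=\frac{|M_j|}{2B_j}\le C_4\sqrt{L/B_j}.\tag{8}$$

*Step 2: The surrogate parameter.* In part 2, put $\vartheta=\theta$, and read $1/N$ and $\Xi(\vartheta)$ as $0$.

In part 1, stop the vector $M$ at the first violation of (7), or at the end of frame $T$ if there is none. Put

$$\vartheta=\theta+\frac M{2N}.$$

The increments are bounded and $W_j\le C_3N$ before the stopping time. Therefore

$$\|\vartheta-\theta\|_\infty\le C_5\sqrt{L/N}\ \text{ always},\qquad\mathbb E[(\vartheta_j-\theta_j)^2]\le C_6/N.\tag{9}$$

Since $T\ge K^3$, we have $N\ge aLK^2$, and so $\|\vartheta-\theta\|_1\le C_5/\sqrt a$. Fix $a\ge(C_4+C_5)^2$ large enough that this is at most $\epsilon_0$ and that $2\sqrt{C_6/a}\le\eta/4$.

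Each observation changes only one coordinate of $M$, and that coordinate is chosen before the observation is made. Lemma 3 thus applies to both $M/(2N)$ and $M/N$. It gives $\mathbb E[V(\vartheta)]\ge V(\theta)$ and an upper bound on $\mathbb E[V(2\vartheta-\theta)]$. Together with (9), this yields

$$\mathbb E[\Xi(\vartheta)]\le CK\big(1/N+h/\sqrt N\big).\tag{10}$$

On $\mathcal E$, every interval of the algorithm contains $\vartheta_j$ in every frame. There are three cases.

- If $j$ is frozen, $M_j$ has its final value and $B_j\in[N,N+2]$. So $|\hat\theta_j-\vartheta_j|\le|M_j|/N^2\le1/N$.
- If $j$ is not frozen and $aL\le B_j<N$, the claim follows from (8) and (9).
- Otherwise the interval is $[0,1]$.

Clipping preserves the containment because $\vartheta\in\Theta'$.

Let $\bar W_{t,j}$ be the sum of $v$ over all observations of channel $j$ before frame $t$, including any made after freezing. It equals $W_j$ if $j$ is not frozen. Using $W_j\le2B_j+C_2L$ to bound the interval lengths, we obtain, on $\mathcal E$,

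$$|\tilde\theta_{t,j}-\vartheta_j|\le Cr_{t,j}+\frac2N,\qquad r_{t,j}:=\sqrt{\frac L{\bar W_{t,j}+L}}\ \mathbf 1\{\bar W_{t,j}\le C_3N\}.\tag{11}$$

*Step 3: Regret decomposition.* On $\mathcal E$, optimism gives $V(\tilde\theta_t)\ge V(\vartheta)$. Put $w_{t,j}=w_j(\pi_t,\theta)$. Since $P_\vartheta\le2P_\theta$, we have $w_j(\pi_t,\vartheta)\le2w_{t,j}$. Lemmas 4 and 5, with (11), now give

$$G^{\pi_t}(\theta)\le C\sum_j\big(r_{t,j}+1/N\big)w_{t,j}+\Xi(\vartheta)\quad\text{on }\mathcal E.$$

Off $\mathcal E$, Lemma 5 gives $G^{\pi_t}(\theta)\le CK$. Also $|\Xi(\vartheta)|\le C$ always. By (10) and $w_{t,j}\le C$,

$$R(T)\le C\sum_j\mathbb E\sum_tr_{t,j}w_{t,j}+CTK\Big(\frac1N+\frac h{\sqrt N}\Big)+C.\tag{12}$$

*Step 4: Summation.* Let $Y_{t,j}=\bar W_{t+1,j}-\bar W_{t,j}$, whose conditional mean given the past is $w_{t,j}$. By (6) and $v\le1/4$, conditionally on the past,

$$\mathbb E[(Y_{t,j}-1)^+]\le C\,\mathbb P[Y_{t,j}>1].$$

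So $w_{t,j}\le C\,\mathbb E[\min\{Y_{t,j},1\}\mid\text{past}]$. The factor $r_{t,j}$ is known before frame $t$. Comparing the sum with an integral, we get

$$\mathbb E\sum_tr_{t,j}w_{t,j}\le C\,\mathbb E\sqrt{L\min\{\bar W_{T+1,j},\,C_3N+1\}}.\tag{13}$$

For part 1, (12) and (13) give

$$R(T)\le CK\big(\sqrt{NL}+T/N+Th/\sqrt N\big).$$

Substituting $N=aL(T^{2/3}+hT)$ proves the claim.

For part 2, we use $yf_1+(1-y)f_0\ge y(1-y)(f_1+f_0)$. With (3) and Assumption 2, it shows that every sample has

$$v\le Ah^2y(1-y).\tag{14}$$

The expected sensing cost of $\pi_t$ is at most $2+G^{\pi_t}(\theta)$, and each frame has at most one feedback observation. Hence $\mathbb E\sum_j\bar W_{T+1,j}\le C(T+R(T))$. By (12), (13) and the Cauchy–Schwarz inequality,

$$R(T)\le C\sqrt{KL(T+R(T))}+C.$$

Since $R(T)$ is finite and $K\le T$, this gives $R(T)\le C(\sqrt{KLT}+KL)\le CL\sqrt{KT}$. ∎

### D. Proof of Theorem 2

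We first study a single channel. Let $V_1$ be its value function, and put $\ell=\max\{x:V_1(x)=0\}$. The value $J(x)$ of any policy is affine in the prior $x$. Write $\mathbb P_x$ and $\mathbb E_x$ for its law under that prior, and $n$ for its number of slots. Define its *stake* as its expected loss on a busy channel:

$$z=-J(0)=ch^2\,\mathbb E_0[n]+p\,\mathbb P_0[\text{transmit}].$$

**Lemma 6.** *Let $y_{\rm end}$ be the final reference posterior, including feedback. Every policy satisfies*

$$\mathbb E_{1/2}\big[(y_{\rm end}-\tfrac12)^2\big]\le\kappa z,\qquad\mathbb P_1[\text{transmit}]\le8\kappa z.$$

*Moreover, $\ell\in[2\eta,1-2\eta]$, and for $0<\delta\le\ell$,*

$$J(\ell-\delta)\le-\delta z/\ell,\qquad J(\ell+\delta)\le\delta z/\ell.\tag{15}$$

*Proof.* The first expectation equals $\mathbb E_{1/2}\sum v$. By (14) and (3), $v\le Ah^2(1-y)$ for a sample and $v\le1-y$ for feedback. Since $1-y$ is the conditional probability that the channel is busy,

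$$\mathbb E_{1/2}\sum v\le\tfrac12\big(Ah^2\,\mathbb E_0[n]+\mathbb P_0[\text{transmit}]\big)\le\kappa z.$$

A transmission over an idle channel gives $y_{\rm end}=1$, which yields the second bound.

It follows that $J(x)\le8\kappa xz-(1-x)z$, so $\ell\ge1/(1+8\kappa)$. Also $\ell\le p$, because $V_1(x)\ge x-p$. The condition $\eta\le\eta_0$ now gives $\ell\in[2\eta,1-2\eta]$. Finally, (15) follows from $J(x)=(x/\ell)J(\ell)+(x/\ell-1)z$ and $J(\ell)\le0$. ∎

**Lemma 7.** *Let $0<\delta\le\eta/2$ and $V_+=V_1(\ell+\delta)$. Then $V_+\ge\delta(\delta+h)/C$. A policy optimal for $\ell+\delta$ transmits with probability $\gamma\le C(\delta+h)$.*

*Proof.* If a policy is optimal for $x$, its affine value $J\le V_1$ has slope $(V_1(x)+z)/x\ge z$.

Take first $x=\ell+\delta$. By Lemma 2,

$$\delta z\le V_1(\ell+2\delta)=\Delta_{2\delta}V_1(\ell)\le C\delta(\delta+h).$$

Lemma 6 then gives $\gamma\le(8\kappa+1/p)z\le C(\delta+h)$.

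Next take $x=\ell+\delta/2$. An optimal policy quits only at posteriors of at most $\ell$, so it makes at least one observation. Its final posterior $x_{\rm end}$ is $1$ after a transmission over an idle channel, and is at most $\ell$ otherwise. Let $x'$ be the posterior after the first observation. By Jensen's inequality and (2), which holds for feedback with $1$ in place of $h$,

$$\mathbb P_1[\text{transmit}]\ge\mathbb E_x(x_{\rm end}-\ell)^+\ge\mathbb E_x(x'-\ell)^+\ge\max\{\delta/2,\ hx(1-x)\}.$$

By Lemma 6, this policy has stake $z\ge(\delta+h)/C$. Hence $V_+\ge J(x+\delta/2)\ge\delta z/2\ge\delta(\delta+h)/C$. ∎

We now return to $K$ channels.

*Step 1: The prior.* Put $\delta=\eta K/(2\rho)$. Since $\rho\ge K$, we have $\delta\le\eta/2$. The two terms in the definition of $\rho$ give, respectively,

$$T\delta^2\ge K/C,\qquad T\delta^2(\delta+h)\ge1/C.\tag{16}$$

For a small constant $\epsilon>0$, put $\alpha=\epsilon/(T\delta V_+)$. By Lemma 7 and (16), both $\alpha$ and $K\alpha\gamma$ are at most $C\epsilon$. Fix $\epsilon$, independently of $K$, $T$ and the sensor, so that

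$$\alpha\le\eta/32,\qquad K\alpha\gamma\le1/4,\qquad64\kappa\epsilon/\eta\le1/32.$$

Draw the $\theta_j$ independently. Each equals $\ell+\delta$ with probability $\alpha$, and $\ell-\delta$ otherwise. Then $\theta\in\Theta$.

A user that knows $\theta$ can run the optimal one-channel policy on the channels with $\theta_j=\ell+\delta$, in turn, until it transmits. Therefore

$$\mathbb E[V(\theta)]\ge\sum_{j=1}^K\alpha V_+(1-\alpha\gamma)^{j-1}\ge\tfrac34K\alpha V_+.\tag{17}$$

*Step 2: The contribution of one channel.* The net reward of a frame is a sum over the channels. Channel $j$ contributes its transmission reward, if it is used, minus the cost of its samples.

Fix $j$ and all coordinates of $\theta$ other than $\theta_j$. The other channels then act as private randomness, so $\pi_t$ induces a one-channel policy on $j$. Let $J_t$ be its value and $z_t$ its stake, and put $\Gamma=\sum_tz_t$. These quantities are functions of the history and of the fixed coordinates. Write $\mathbb P_\pm$ for the law of the history when $\theta_j=\ell\pm\delta$. We claim that

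$$\alpha\,\mathbb E_+\sum_tJ_t(\ell+\delta)+(1-\alpha)\,\mathbb E_-\sum_tJ_t(\ell-\delta)\le\tfrac12\alpha TV_+.\tag{18}$$

Suppose first that $\mathbb E_-\Gamma\ge2\epsilon/\delta^2$. By (15), the second term is at most $-\epsilon/\delta=-\alpha TV_+$. The first term is at most $\alpha TV_+$, so (18) holds.

Suppose instead that $\mathbb E_-\Gamma<2\epsilon/\delta^2$. By (4), the law of a frame under $\theta_j=\varphi$ has density $2m_\varphi(y_{\rm end})$ relative to its law under $\theta_j=1/2$. We bound the Kullback–Leibler divergence of frame $t$ by its $\chi^2$ divergence, which by Lemma 6 is

$$\mathbb E_{1/2}\frac{\big(2m_{\ell+\delta}(y_{\rm end})-2m_{\ell-\delta}(y_{\rm end})\big)^2}{2m_{\ell+\delta}(y_{\rm end})}\le\frac{32\kappa\delta^2z_t}\eta.$$

The chain rule gives $\mathrm{KL}(\mathbb P_-\|\mathbb P_+)\le64\kappa\epsilon/\eta\le1/32$. By Pinsker's inequality, the total variation distance is at most $1/8$.

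By Markov's inequality, the event $\{\Gamma\le16\epsilon/\delta^2\}$ has probability at least $7/8$ under $\mathbb P_-$. It therefore has probability at least $3/4$ under $\mathbb P_+$. On this event, (15) gives

$$\sum_tJ_t(\ell+\delta)\le\frac{16\epsilon}{\ell\delta}=\frac{16\alpha}\ell\,TV_+\le\frac14TV_+.$$

Off the event, the sum is at most $TV_+$. So the first term of (18) is at most $\frac12\alpha TV_+$. The second term is nonpositive, and (18) holds again.

*Step 3: Conclusion.* Average (18) over the other coordinates, sum over $j$, and compare with (17). The regret averaged over the prior is at least

$$\frac14K\alpha TV_+=\frac{\epsilon K}{4\delta}=\frac{\epsilon}{2\eta}\,\rho.$$

Some $\theta\in\Theta$ has at least this regret. ∎
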